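# Exact finite-time work extraction by impulsive Maxwell's demons in anharmonic systems with linear friction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the largest mean work that a demon can extract in a time $t$, with transfer entropy at most $I$, from a system initially in equilibrium with a heat bath. The system may have any dimension and any smooth confining potential, provided its friction is linear. The demon may use any causal measurement scheme and any volume-preserving actuation, including instantaneous kicks. The supremum is an explicit function of $t$, $I$, one damping rate, and the equilibrium energy and entropy. For a capacitor it strictly exceeds, at equal time and information, the work of the Kalman-Bucy demon of Sandberg, Delvenne, Newton and Mitter. For demons restricted to their white-noise sensor, we extend their steady-state maximum work relation to all these anharmonic systems, with an error bounded uniformly in time. With that sensor and our actuation, we also find the exact finite-time maximum for quadratic Hamiltonians with one dissipative port.

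---

A Maxwell's demon turns observations of thermal fluctuations into work [1]. Suppose that a system starts in equilibrium with a bath of temperature $T$ and that its Hamiltonian is restored at the end. Sagawa and Ueda [2] showed that the mean extracted work obeys

$$W\le T I_c, \tag{1}$$

where $I_c$ is the transfer entropy from the system to the demon. Boltzmann's constant is set to one throughout. The duration of the experiment does not appear in Eq. (1).

Sandberg, Delvenne, Newton and Mitter [3] brought the duration in. For a capacitor whose voltage is observed in white noise, they proved that the most work obtainable by current injection in a time $t$ is

$$W_{\rm KB}(t)=\int_0^t T_{\min}\,\dot I_c\,ds\le TI_c(t), \tag{2}$$

where $T_{\min}$ solves the Riccati equation of the Kalman-Bucy filter. This theorem concerns linear dynamics, one prescribed sensor and one actuator. In higher dimension the equality is obtained only as $t\to\infty$. Demons with several actuation channels are left as a problem in [3].

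Our first result is a maximum work theorem free of these restrictions. It applies to confining Hamiltonians of any dimension with linear friction, in the sense of Eq. (6) below. Let $\Gamma$ be the total damping rate, and let $U(\theta)$ and $S(\theta)$ be the equilibrium energy and entropy at temperature $\theta$. We allow all causal sensors and all volume-preserving actuation, instantaneous kicks included. The supremum of the work over demons with $I_c\le I$ is then

$$W_{\max}(t,I)=U(T)-U(T_f)+\Gamma t\left(T-\sqrt{TT_f}\right)=\int_0^I T_f(t,I')\,dI', \tag{3}$$

where $T_f=T_f(t,I)\in(0,T]$ is determined by

$$I=S(T)-S(T_f)+\Gamma t\left(\sqrt{T/T_f}-1\right). \tag{4}$$

The supremum is approached by cooling the system at once to $\sqrt{TT_f}$, holding it there, and cooling it to $T_f$ at the last instant.

Our second result concerns the sensor of [3]. We show that, in the same class of systems, its maximum power does not depend on the potential and is reached by a linear feedback. Further actuation channels add only a bounded amount of work. For quadratic Hamiltonians with one dissipative port, we compute the resulting maximum exactly at every $t$.

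The closest earlier results concern steady states. Horowitz and Sandberg [4] compared information bounds for linear feedback cooling. Dechant *et al.* [5] bounded the information flow needed to hold interacting underdamped particles at a given kinetic temperature, and Kumasaki *et al.* [6] obtained related bounds. Leighton *et al.* [7] bounded the transfer entropy rate needed to maintain a general steady state, and named time-dependent control as an open direction. The long-time slope of our upper bound is therefore known. What we add is the exact value at finite time, with a matching protocol for anharmonic systems.

Finite-time feedback problems have been treated for overdamped particles [8] and for jump processes [9]. For linear Gaussian models, Tanaka *et al.* [10] optimized the sensor under an information cost. In the scalar case they found gain schedules with at most two switches, and our protocol for the capacitor is an impulsive schedule of this type. The square root in Eq. (3) is familiar from heat engines that obey Fourier's law [11].

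Sections I and II describe the system and the demons. Section III states the maximum work theorem and proves the upper bound, and Section IV constructs the protocol. Section V treats the prescribed sensor, and Section VI discusses the results. The longer proofs are in Appendices A–C.

## I. System model

Without the demon, the state $x\in\mathbb R^n$ obeys

$$dx=(J-D)\nabla H(x)\,ds+\sqrt{2T}\,N\,dB,\qquad D=NN^{\mathsf T}. \tag{5}$$

Here $J$ is a constant antisymmetric matrix, $N$ is a constant matrix with one column per dissipative port, and $B$ is a standard Brownian motion. The Hamiltonian is *confining*: it is smooth and nonnegative, it tends to infinity with $|x|$, and $Z(\theta)=\int e^{-H/\theta}dx$ is finite for some $\theta>T$.

The Gibbs density $\rho_\theta=e^{-H/\theta}/Z(\theta)$ has energy $U(\theta)$ and entropy $S(\theta)=U(\theta)/\theta+\ln Z(\theta)$. On $(0,T]$ both are smooth and increasing, and $dU=\theta\,dS$. The initial state $x_0$ has density $\rho_T$.

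We say that the friction is *linear* if

$$\operatorname{Tr}\left(D\nabla^2H(x)\right)=\Gamma>0\quad\text{for all }x. \tag{6}$$

We assume this from now on. In terms of the port variable $h=N^{\mathsf T}\nabla H$, the heat flow from the bath is then $\Gamma T-\langle|h|^2\rangle$. This is Fourier's law for the kinetic temperature $\langle |h|^2\rangle/\Gamma$. The assumption covers the following systems.

- The capacitor of [3], where $x$ is the charge, $H=x^2/2C$, $D=1/R$ and $\Gamma=1/RC$.
- The quadratic Hamiltonians $H=\frac12x^{\mathsf T}Kx$ of [3], where $\Gamma=\operatorname{Tr}(KD)$.
- Particles with $H=\sum_i p_i^2/2m_i+V(q)$ and friction coefficients $\gamma_i\ge0$, not all zero, where $\Gamma=\sum_i\gamma_i/m_i$. The confining potential $V$ may be nonconvex and may couple all the particles.

For $0<\theta\le T$ we write

$$\Phi(\theta)=U(T)-U(\theta)-\theta\,[S(T)-S(\theta)]. \tag{7}$$

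This equals $\theta\,\mathrm{KL}(\rho_T\|\rho_\theta)$, where KL is relative entropy. Thus $0\le\Phi(\theta)\le U(T)$.

## II. Demon model

A demon keeps a record $Y$, with values in a standard Borel space, of its measurement results and of any random numbers it uses. The record determines, measurably, a protocol on $[0,t]$ with four components:

- **(a)** a continuous displacement $\xi_s\in\mathbb R^n$, such as the injected charge in [3];
- **(b)** a divergence-free vector field $b_s(x)$, for instance a Hamiltonian one;
- **(c)** finitely many instantaneous *kicks* $x\mapsto\phi_j(x)$, each a volume-preserving diffeomorphism;
- **(d)** an energy function $H_s(x)$ that replaces $H$ for $0<s<t$, subject to $\operatorname{Tr}(D\nabla^2H_s)\le\Gamma$.

For particles, (d) permits any change of the potential. For each record, $b_s$ and $\nabla H_s$ are $C^1$ in $x$, and they and their $x$-derivatives are bounded on bounded sets of $(s,x)$. Between kicks,

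$$dx=\left[(J-D)\nabla H_s(x)+b_s(x)\right]ds+d\xi_s+\sqrt{2T}\,N\,dB. \tag{8}$$

We denote by $x_0$ the state before all kicks and by $x_t$ the state after all kicks. Put

$$h_s=N^{\mathsf T}\nabla H_s(x_s),\qquad A=\int_0^t|h_s|^2ds,\qquad \Lambda=\int_0^t\operatorname{Tr}\left(D\nabla^2H_s(x_s)\right)ds\le\Gamma t. \tag{9}$$

We require that the solution exists on $[0,t]$ and that $A$, $\Lambda$ and $H(x_t)$ are integrable. We also require *causality*: $x_s$ and $h_s$ are progressively measurable for a filtration that contains $x_0$ at time zero and in which $B$ is a Brownian motion. In other words, the demon does not foresee the bath noise. Nothing else is assumed about its sensors.

The mean heat absorbed from the bath is $T\langle\Lambda\rangle-\langle A\rangle$. As in [3], the first law gives the work

$$W=U(T)-\langle H(x_t)\rangle+T\langle\Lambda\rangle-\langle A\rangle . \tag{10}$$

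We also take from [3] the definition of the transfer entropy as the mutual information

$$I_c=I\big((x_0,B);Y\big). \tag{11}$$

For any probability law $\nu$ on the space of records,

$$I_c\le\left\langle \mathrm{KL}(\mathbb P_{Y|x_0,B}\,\|\,\nu)\right\rangle, \tag{12}$$

because the right side equals $I_c+\mathrm{KL}(\mathbb P_Y\|\nu)$.

The *white-noise sensor* of [3] is

$$dY=\sqrt{2\kappa}\,h_s\,ds+dB_{\rm meas}, \tag{13}$$

where the Brownian motion $B_{\rm meas}$ is independent of $(x_0,B)$. The measurement quality of [3] is $\sigma=4\kappa T$. We say that a demon *uses only this sensor* if its protocol up to time $s$ is determined by $Y$ up to time $s$, and the closed loop has a strong solution.

A Brownian motion with an added adapted drift $u_s$ has relative entropy at most $\frac12\langle\int|u_s|^2ds\rangle$ with respect to Wiener measure [12, Proposition 1]. Apply this at fixed $(x_0,B)$ and use Eq. (12). For demons that use only the sensor (13), we get

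$$I_c\le\kappa\langle A\rangle. \tag{14}$$

## III. Information flow and the maximum work

All our upper bounds come from one inequality with two free temperatures. It is proved in Appendix A.

**Proposition 1.** *For every demon of Section II, every $\theta\in(0,T]$ and every $\vartheta>0$,*

$$W\le\theta I_c+\Phi(\theta)+\Big(T+\theta-\frac{2T\theta}{\vartheta}\Big)\langle\Lambda\rangle-\Big(1-\frac{T\theta}{\vartheta^2}\Big)\langle A\rangle. \tag{15}$$

For $t>0$, the right side of Eq. (4) decreases strictly from $\infty$ to $0$ as $T_f$ runs through $(0,T]$. Hence $T_f(t,I)$ is well defined and continuous in $I$.

**Theorem 1.** *Let $H$ be confining and satisfy Eq. (6), and let $t>0$ and $0\le I<\infty$. The supremum of $W$ over the demons of Section II with $I_c\le I$ is given by Eqs. (3) and (4).*

*It is approached using only a displacement and two kicks, at times $0$ and $t$. If $J$ is invertible, the kicks can be generated by Hamiltonians. If $H$ is quadratic, the supremum is attained with Gaussian measurements and with translations as kicks.*

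**Proof of the upper bound.** Choose $\vartheta=\sqrt{T\theta}$ in Eq. (15). The last term vanishes, and $\Lambda\le\Gamma t$ gives

$$W\le\theta I_c+\Phi(\theta)+\Gamma t\big(\sqrt T-\sqrt\theta\big)^2. \tag{16}$$

Now take $\theta=T_f$, use $I_c\le I$, and insert Eq. (4). The entropies cancel, leaving $U(T)-U(T_f)+\Gamma t(T-\sqrt{TT_f})$.

Since $dU=\theta\,dS$, the derivative of this expression with respect to $T_f$ is $T_f$ times that of the right side of Eq. (4). Both expressions vanish at $T_f=T$, which proves the integral form in Eq. (3). ∎

The lower bound is proved in Section IV.

The integral form shows that $W_{\max}$ is strictly concave in $I$, and strictly below $TI$ for $I>0$. With the heat capacity $c=U'(T)$,

$$W_{\max}(t,I)=TI-\frac{TI^2}{2c+\Gamma t}+O(I^3).$$

As an example, take the capacitor with $t=RC$ and $I=1+\ln2$. Then $T_f=T/4$ and $W_{\max}=7T/8$, while Eq. (1) allows about $1.69\,T$.

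## IV. An optimal three-step protocol

### A. Holding the system at a lower temperature

Use the sensor (13) and feed its output straight back:

$$d\xi=-\sqrt{2\kappa}\,\vartheta\,N\,dY. \tag{17}$$

This is cold damping [13]. For the capacitor, with $\kappa$ as below, it is the cold resistor $Z_{\min}$ of [3].

**Proposition 2.** *Let $0<\vartheta\le T$, $\kappa=(T-\vartheta)/\vartheta^2$ and $g=2T/\vartheta-1$. Under the feedback (17) alone, the state does not explode and $\rho_\vartheta$ is invariant. From every initial point $x$,*

$$\langle H(x_t)\rangle_x+g\langle A\rangle_x=H(x)+g\vartheta\Gamma t. \tag{18}$$

**Proof.** We have $1+2\kappa\vartheta=g$ and $T+\kappa\vartheta^2=g\vartheta$. The closed loop is therefore

$$dx=(J-gD)\nabla H\,ds+\sqrt{2g\vartheta}\,N\,dB',$$

with a standard Brownian motion $B'$. Its generator $\mathcal L$ satisfies $\mathcal LH=g(\vartheta\Gamma-|h|^2)$.

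Apply Itô's formula, stopped on leaving a large ball. The mean of $H+gA$ at the stopped time is at most the right side of Eq. (18). Since $H$ is confining, this excludes explosion. It also gives $\langle A\rangle_x<\infty$, so the stochastic integral in the unstopped formula has mean zero. This proves Eq. (18).

Integration by parts gives $\int\rho_\vartheta\,\mathcal Lf\,dx=0$ for all smooth $f$ of compact support. By Echeverría's theorem [14, Theorem 4.9.17], a probability law with this property is the marginal of a stationary weak solution. The drift is locally Lipschitz, so solutions are unique in law and $\rho_\vartheta$ is invariant. ∎

For a hold that starts from $\rho_\vartheta$, Eq. (18) gives

$$\langle A\rangle=\vartheta\Gamma t,\qquad \kappa\langle A\rangle=\Gamma t\,(T/\vartheta-1). \tag{19}$$

### B. Cooling the system instantaneously

A *stroke* is a single measurement with outcome $z$, drawn from a law $\Pr(\cdot|x)$, followed by a kick $\phi_z$. Given a reference law $\nu$ on the outcomes, we define its cost as

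$$\ell(x)=\mathrm{KL}\big(\Pr(\cdot|x)\,\|\,\nu\big).$$

A stroke cannot lower the entropy by more than the information it acquires [15]. We need strokes that reach this limit and also turn one Gibbs state into another. We compare laws in the norm $\|\mu\|=\int(1+H)\,d|\mu|$.

**Proposition 3.** *Let $0<\theta<\vartheta\le T$, and let $x$ have density $\rho_\vartheta$.*

*(i) If $H$ is quadratic, a Gaussian measurement followed by a translation produces $\rho_\theta$, with $\langle\ell\rangle=S(\vartheta)-S(\theta)$.*

*(ii) If $n\ge2$ and $\epsilon>0$, there is a stroke whose output law $\mu$ satisfies $\|\mu-\rho_\theta\|\le\epsilon$, with $\langle\ell\rangle\le S(\vartheta)-S(\theta)+\epsilon$. It has finitely many outcomes, $\ell$ is bounded, and the kicks equal the identity outside a compact set. They are Hamiltonian if $J$ is invertible.*

The proof is in Appendix B. When $n=1$, Eq. (6) forces $H$ to be quadratic, so the two cases cover all our systems.

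### C. Proof of the lower bound in Theorem 1

For $I=0$ the demon does nothing. For $I>0$, put $\bar T=\sqrt{TT_f}$, so that $T_f<\bar T<T$. The demon proceeds as follows.

1. At time $0$ it applies a stroke from $T$ to $\bar T$.
2. On $(0,t)$ it applies the feedback of Proposition 2 with $\vartheta=\bar T$.
3. At time $t$ it applies a stroke from $\bar T$ to $T_f$.

The three measurements use independent noise, and the demon is causal. In Eq. (12), take for $\nu$ the product of the two reference laws of the strokes and Wiener measure. The state $x_{t-}$ before the last stroke is determined by $(x_0,B)$ and the earlier part of the record. The chain rule for relative entropy and the argument for Eq. (14) give

$$I_c\le\langle\ell_1(x_0)\rangle+\kappa\langle A\rangle+\langle\ell_2(x_{t-})\rangle. \tag{20}$$

Suppose first that $H$ is quadratic. The state has law $\rho_{\bar T}$ during the hold and $\rho_{T_f}$ at the end. By Eq. (19), the right side of Eq. (20) is

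$$[S(T)-S(\bar T)]+\Gamma t\,(T/\bar T-1)+[S(\bar T)-S(T_f)]=I.$$

Equation (10) gives $W=U(T)-U(T_f)+\Gamma t(T-\bar T)$, as required.

In the general case, fix the last stroke with accuracy $\epsilon$, and then let the accuracy $\epsilon'$ of the first stroke tend to zero. By Eq. (18), both $\langle A\rangle_x$ and the mean energy after the hold are at most a constant times $1+H(x)$. Hence $\langle A\rangle\to\bar T\Gamma t$, and the law of $x_{t-}$ converges to $\rho_{\bar T}$ in norm.

The last stroke has bounded cost and changes $H$ by a bounded amount. Its mean cost and mean output energy therefore converge to their values for the input $\rho_{\bar T}$. For small $\epsilon'$ we obtain

$$I_c\le I+2\epsilon,\qquad W\ge U(T)-U(T_f)+\Gamma t(T-\bar T)-2\epsilon.$$

Apply this with $I-2\epsilon$ in place of $I$, and let $\epsilon\to0$. The continuity of $T_f$ completes the proof. ∎

### D. Comparison with the Kalman-Bucy demon

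Equation (3) can be written as

$$W_{\max}=\int_{T_f}^{T}\theta\,dS(\theta)+\bar T\cdot\Gamma t\,(T/\bar T-1).$$

Comparison with Eq. (4) shows that each increment of information is converted at the temperature to which it cools, or at which it holds, the system. This is the structure of Eq. (2), now exact at finite time in every dimension.

The temperature schedule of Eq. (2) is, however, not the best use of its information. For the capacitor, the formulas of [3] read

$$\dot T_{\min}=2\Gamma\left(T-T_{\min}-\kappa T_{\min}^2\right),\qquad \dot I_c=\kappa\Gamma T_{\min},\qquad T_{\min}(0)=T.$$

Integration gives

$$I_c=\tfrac12\ln\frac{T}{T_{\min}(t)}+\Gamma\int_0^t\Big(\frac{T}{T_{\min}}-1\Big)ds,\qquad W_{\rm KB}=\frac{T-T_{\min}(t)}2+\Gamma\int_0^t(T-T_{\min})\,ds.$$

Now $W_{\max}(t,I_c)$ is the right side of Eq. (16) at $\theta=T_f(t,I_c)$. Using $U=\theta/2$ and $S=\frac12\ln\theta+\text{const}$, we find

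$$W_{\max}(t,I_c)-W_{\rm KB}=\Gamma\int_0^t\frac{(T_{\min}-\bar T)^2}{T_{\min}}\,ds+\frac12\Big[T_{\min}(t)-T_f-T_f\ln\frac{T_{\min}(t)}{T_f}\Big]. \tag{21}$$

The bracket is nonnegative, and $T_{\min}$ is not constant. The gap is therefore positive for all $t,\kappa>0$. For the capacitor our demon only injects charge, so the gain comes from the timing of its measurements.

## V. Demons with a prescribed sensor

Fix $\kappa>0$, and let $W_\kappa(t)$ be the supremum of $W$ over demons that use only the sensor (13). All four actuation channels remain available.

Insert Eq. (14) in Eq. (15) and choose $1/\theta=\kappa+T/\vartheta^2$. The terms in $\langle A\rangle$ cancel. The coefficient of $\langle\Lambda\rangle$ is positive because $\vartheta>\sqrt{T\theta}$. Whenever this $\theta$ is at most $T$, we obtain

$$W_\kappa(t)\le\Phi(\theta)+\Gamma t\Big(T+\theta-\frac{2T\theta}{\vartheta}\Big),\qquad \frac1\theta=\kappa+\frac{T}{\vartheta^2}. \tag{22}$$

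### A. Anharmonic systems

Let

$$T_*=\frac{2T}{1+\sqrt{1+4\kappa T}}$$

be the steady-state value of $T_{\min}$ in [3]. It solves $\kappa T_*^2=T-T_*$.

**Theorem 2.** *Let $H$ be confining and satisfy Eq. (6). For every $t>0$,*

$$\Gamma t\,(T-T_*)\le W_\kappa(t)\le\Gamma t\,(T-T_*)+\Phi\Big(\frac{T_*^2}{2T-T_*}\Big). \tag{23}$$

*The linear feedback (17) with $\vartheta=T_*$ already extracts at least $\Gamma t(T-T_*)$. Every demon that uses only the sensor (13) and extracts at least this much satisfies*

$$|W-T_*I_c|\le\frac{T}{T_*}\,U(T). \tag{24}$$

**Proof.** The upper bound is Eq. (22) with $\vartheta=T_*$.

For the linear feedback, let $\mu$ be the law of $x_t$, and put $\Delta=U(T)-\langle H(x_t)\rangle$. Equations (10) and (18) give

$$\langle A\rangle=T_*\Gamma t+\Delta/g,\qquad W=\Gamma t(T-T_*)+(1-1/g)\Delta. \tag{25}$$

Since $\rho_{T_*}$ is invariant, $\mathrm{KL}(\mu\|\rho_{T_*})\le\mathrm{KL}(\rho_T\|\rho_{T_*})$. Consequently

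$$\Big(\frac1{T_*}-\frac1T\Big)\Delta=\mathrm{KL}(\rho_T\|\rho_{T_*})-\mathrm{KL}(\mu\|\rho_{T_*})+\mathrm{KL}(\mu\|\rho_T)\ge0.$$

As $g>1$, the lower bound follows.

Now consider any demon with this sensor and $W\ge\Gamma t(T-T_*)$. Equation (10) gives $\langle A\rangle\le U(T)+T_*\Gamma t$, and Eq. (14) then gives

$$T_*I_c\le W+(T/T_*-1)\,U(T).$$

In the other direction, Eq. (16) with $\theta=T_*^2/T$ gives

$$W\le \frac{T_*^2}{T}I_c+U(T)+\Big(1-\frac{T_*}{T}\Big)W,$$

that is, $W\le T_*I_c+(T/T_*)U(T)$. ∎

Thus the asymptotic relation $W\simeq T_*I_c$, found in [3] for quadratic Hamiltonians, holds for all the systems of Section I. Its error is bounded uniformly in $t$.

### B. Quadratic Hamiltonians

Let $\eta(\vartheta)=\Gamma(\kappa\vartheta+1-T/\vartheta)$. This function is increasing and vanishes at $T_*$.

**Theorem 3.** *Let $H=\frac12x^{\mathsf T}Kx$ on $\mathbb R^{2d}$ with $K$ positive definite. Let $J$ be the canonical symplectic matrix, and let $N$ be a single nonzero column. For $t>0$, let $\vartheta>T_*$ and $\theta<T$ be the unique solution of*

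$$\theta=Te^{-\eta(\vartheta)t/d}=\big(\kappa+T/\vartheta^2\big)^{-1}. \tag{26}$$

*Then*

$$W_\kappa(t)=d\,(T-\theta)+\Gamma t\,(T-\vartheta). \tag{27}$$

*The supremum is attained with the feedback (17), a quadratic control Hamiltonian and linear symplectic kicks.*

**Proof.** As $\vartheta$ increases from $T_*$, the middle member of Eq. (26) decreases from $T$ to zero. The right member increases from a positive value below $T$. So there is exactly one solution.

For this solution, $\Phi(\theta)=d(T-\theta)-\theta\eta t$. Inserting this in Eq. (22) and using $\theta(\kappa\vartheta+T/\vartheta)=\vartheta$ gives the right side of Eq. (27) as an upper bound. Appendix C constructs a demon that attains it. ∎

Additional actuation matters most at short times. Suppose that $\kappa T>1$, that is, $\sigma>4$. Since $\theta<1/\kappa$, Eq. (26) forces $\vartheta\to\infty$ as $t\to0$. Then $\theta\to1/\kappa$ and $\kappa\Gamma t\vartheta\to d\ln(\kappa T)$, so

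$$\lim_{t\to0}W_\kappa(t)=\frac d\kappa\big[\kappa T-1-\ln(\kappa T)\big]>0.$$

With the same sensor, the maximum work in [3] is $O(t)$. The improvement comes from squeezing the state, which amplifies the variable that the sensor reads.

### C. Doing without kicks

The linear feedback alone comes within a constant of Theorem 1. Given $I>0$, put $u=U(T)/T$ and choose $\kappa$ so that $T/T_*-1=I/(\Gamma t+u)$. Use Eqs. (14) and (25), together with $0\le\Delta\le U(T)$ and $gT_*\ge T$. They give

$$I_c\le I,\qquad W\ge \frac{T\,\Gamma t\,I}{\Gamma t+I+u}.$$

On the other hand, Eq. (4) implies $\bar T\ge T\Gamma t/(\Gamma t+I)$, and hence

$$W_{\max}(t,I)\le U(T)+\frac{T\,\Gamma t\,I}{\Gamma t+I}.$$

The two fractions differ by at most $Tu/4$. A white-noise sensor with linear feedback is therefore within $\frac54U(T)$ of the optimum, uniformly in $t$ and $I$.

## VI. Discussion

For confining systems with linear friction, and demons that may apply kicks, Theorem 1 gives the sharp finite-time form of Eq. (1). The potential enters only through its equilibrium energy and entropy. Barrier crossing times and oscillation frequencies play no separate role.

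The theorem also settles how much information a demon should buy. Suppose that each unit of transfer entropy costs an energy $T_c\in(0,T)$, as with erasure into a colder bath. Since $\partial W_{\max}/\partial I=T_f$, the best choice has $T_f=T_c$, and the supremum of the net work is

$$\Phi(T_c)+\Gamma t\big(\sqrt T-\sqrt{T_c}\big)^2 .$$

The first term is the free energy of the initial state relative to the cold bath. The second is the Curzon-Ahlborn output [11] for the conductance $\Gamma$.

Two questions remain. First, our kicks generally move positions as well as momenta. If the demon can only exert forces, Section V C determines the optimum up to an additive constant, but not exactly. Second, Eq. (6) excludes an overdamped particle in an anharmonic potential. The upper bound in Theorem 1 still holds there when $\operatorname{Tr}(D\nabla^2H_s)\le\Gamma$, since its proof does not use equality in Eq. (6). We do not claim that it is sharp in that case.

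## Appendix A: Proof of Proposition 1

We compare the feedback experiment with one in which the protocol is drawn independently of the system, in the spirit of [2]. We may assume $I_c<\infty$. Let $\mathbb P$ be the joint law of $(x_0,B)$ and $Y$, and let $\mathbb P_0$ be the product of these two marginals. Then $I_c=\mathrm{KL}(\mathbb P\|\mathbb P_0)$.

*Step 1: functionals defined under both laws.* The noise in Eq. (8) is additive. Between kicks, the equation is thus an ordinary differential equation for $x-\xi-\sqrt{2T}NB$, with a locally Lipschitz right side. It has a unique maximal solution for every $(x_0,B,Y)$. Let $E$ be the event that this solution exists on $[0,t]$. We have $\mathbb P(E)=1$, although $\mathbb P_0(E)$ may be smaller. On $E$, the quantities $x_t$, $A$ and $\Lambda$ are measurable functions of $(x_0,B,Y)$.

Consider the Itô integral $M=\int_0^th_s^{\mathsf T}dB_s$. Under $\mathbb P$ it is defined by causality. Under $\mathbb P_0$ it is defined on $E$ by localization, in the filtration $\mathcal G_s$ generated by $x_0$, the whole of $Y$, and $B$ up to time $s$.

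One measurable function represents both integrals. Indeed, on a uniform grid, multiply each increment of $B$ by the average of $h$ over the preceding interval, and sum. As the grid is refined, these sums converge in probability on $E$ under both laws. We define $M$ as their limit along a subsequence that converges almost surely on $E$ under both.

Put $\lambda=\sqrt{2T}/\vartheta$, and define on $E$

$$F=\lambda M-\frac{\lambda^2}{2}A+\Big(\frac{2T}{\vartheta}-1\Big)\Lambda+\ln\frac{\rho_\theta(x_t)}{\rho_T(x_0)}. \tag{A1}$$

Outside $E$, set $F=-\infty$.

*Step 2: $\mathbb E_0\,e^F\le1$.* Let $\tau_k$ be the first time at which $|x_s|$ or $\int_0^s|h|^2$ is at least $k$, with $\tau_k=\infty$ if this does not happen by time $t$. The events $\{\tau_k=\infty\}$ increase to $E$.

By Novikov's criterion, the factor $\exp(\lambda M-\lambda^2A/2)$, stopped at $\tau_k$, is a probability density with respect to $\mathbb P_0$. Denote expectation under the new law by $\tilde{\mathbb E}$. By Girsanov's theorem,

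$$\tilde B_s=B_s-\lambda\int_0^{s\wedge\tau_k}h\,ds'$$

is a $\mathcal G_s$-Brownian motion under this law. In particular, it is independent of $(x_0,Y)$, whose product law is unchanged.

On $\{\tau_k=\infty\}$, the state coincides with the solution $\tilde x$ of

$$d\tilde x=\Big[J\nabla H_s+\Big(\frac{2T}{\vartheta}-1\Big)D\nabla H_s+b_s\Big](\tilde x)\,ds+d\xi_s+\sqrt{2T}\,N\,d\tilde B,$$

with the same kicks and initial point. Fix $(Y,\tilde B)$. The map $x_0\mapsto\tilde x_t$ is injective and $C^1$ on the open set $O$ where it is defined. The fields $J\nabla H_s$ and $b_s$ are divergence-free, and the kicks preserve volume. Liouville's formula therefore gives

$$\Big|\det\frac{\partial\tilde x_t}{\partial x_0}\Big|=e^{(2T/\vartheta-1)\tilde\Lambda},$$

where $\tilde\Lambda$ is $\Lambda$ evaluated along $\tilde x$. Integrating over $x_0$ cancels the factor $1/\rho_T(x_0)$ in $e^F$. Hence

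$$\mathbb E_0\big[e^F;\tau_k=\infty\big]\le\tilde{\mathbb E}\int_O\rho_\theta(\tilde x_t)\,\Big|\det\frac{\partial\tilde x_t}{\partial x_0}\Big|\,dx_0\le1.$$

Monotone convergence in $k$ proves the claim.

*Step 3: return to the feedback experiment.* Under $\mathbb P$, causality and $\langle A\rangle<\infty$ imply $\langle M\rangle=0$, and $F$ is integrable. Jensen's inequality gives the Donsker-Varadhan bound

$$\langle F\rangle\le\mathrm{KL}(\mathbb P\|\mathbb P_0)+\ln\mathbb E_0\,e^F\le I_c.$$

Written out, this is

$$S(T)-\ln Z(\theta)-\frac{\langle H(x_t)\rangle}{\theta}+\Big(\frac{2T}{\vartheta}-1\Big)\langle\Lambda\rangle-\frac{T}{\vartheta^2}\langle A\rangle\le I_c .$$

Multiply by $\theta$ and eliminate $\langle H(x_t)\rangle$ with Eq. (10). Since $U(T)-\theta S(T)+\theta\ln Z(\theta)=\Phi(\theta)$, we obtain Eq. (15). ∎

## Appendix B: Construction of the strokes

*Part (i).* After a shift of coordinates, $\rho_\vartheta$ is a centered Gaussian with covariance $\vartheta K^{-1}$, where $K=\nabla^2H$. Measure $z=x+\zeta$, with independent centered Gaussian noise $\zeta$ of covariance $\frac{\vartheta\theta}{\vartheta-\theta}K^{-1}$.

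Given $z$, the state is Gaussian with mean $(1-\theta/\vartheta)z$ and covariance $\theta K^{-1}$. Subtracting this mean produces $\rho_\theta$. With $\nu$ the law of $z$,

$$\langle\ell\rangle=I(x;z)=\frac n2\ln\frac\vartheta\theta=S(\vartheta)-S(\theta).$$

*Part (ii).* We use two known ideas. The first is to build a measurement from a majorization relation, as Nielsen [16] did for quantum states. The second is to permute small cells by a Hamiltonian flow, which goes back to Katok [17].

*The measurement.* Divide the box $[-L,L]^n$ into cubes of side $\delta<1$, with centers $c_i$. Let $\Omega_i$ be the concentric closed cubes of side $\delta(1-\delta)$. Let $\Omega$ be their union, and let $\beta\in(0,1)$ be its probability under $\rho_\vartheta$. Define probability vectors by

$$P_i\propto e^{-H(c_i)/\vartheta},\qquad P_i'\propto e^{-H(c_i)/\theta}.$$

Order the indices by increasing $H(c_i)$. Then $P_i$, $P_i'$ and $P'_i/P_i$ are all nonincreasing. So $P_i'-P_i$ changes sign at most once, from positive to negative, and its partial sums are nonnegative. That is, $P'$ majorizes $P$.

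A vector majorized by $P'$ is a convex combination of permutations of $P'$ [18, Chapter 2]. There is thus a set of permutations $\pi$, with positive weights $r_\pi$ summing to one, such that

$$P_i=\sum_\pi r_\pi P'_{\pi(i)}. \tag{B1}$$

If $x\in\Omega_i$, the sensor reports $\pi$ with probability $r_\pi P'_{\pi(i)}/P_i$. The demon then applies a kick $\phi_\pi$ that translates each $\Omega_j$ onto $\Omega_{\pi(j)}$. If $x\notin\Omega$, the sensor reports a symbol $\varnothing$ and the demon does nothing.

*The cost and the output.* Take $\nu(\pi)=\beta r_\pi$ and $\nu(\varnothing)=1-\beta$. Then $\ell=-\ln(1-\beta)$ outside $\Omega$, and $\ell=-\ln\beta+\ell^{(i)}$ on $\Omega_i$, where

$$\ell^{(i)}=\sum_\pi\frac{r_\pi P'_{\pi(i)}}{P_i}\ln\frac{P'_{\pi(i)}}{P_i}\ge0 .$$

In particular, $\ell$ is bounded. By Eq. (B1),

$$\sum_iP_i\,\ell^{(i)}=\sum_iP'_i\ln P'_i-\sum_iP_i\ln P_i. \tag{B2}$$

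Let $\delta\to0$ at fixed $L$. By uniform continuity, $\rho_\vartheta=(1+o(1))\beta P_i/|\Omega_1|$ on $\Omega_i$, uniformly in $i$. Summing over the outcomes, the output density on $\Omega_j$ is $(1+o(1))\beta P'_j/|\Omega_1|$. Outside $\Omega$ it is still $\rho_\vartheta$.

Let $\rho^L_\theta$ denote $\rho_\theta$ conditioned on the box, let $S_L(\theta)$ be its entropy, and let $\beta_L$ be the probability of the box under $\rho_\vartheta$. The volume of the gaps between the cubes tends to zero. Hence the output converges in norm to the density equal to $\beta_L\rho_\theta^L$ in the box and to $\rho_\vartheta$ outside it.

In Eq. (B2) the terms $n\ln\delta$ cancel, and the remaining Riemann sums converge. This gives

$$\langle\ell\rangle\to\beta_L\,[S_L(\vartheta)-S_L(\theta)]-\beta_L\ln\beta_L-(1-\beta_L)\ln(1-\beta_L).$$

Now let $L\to\infty$. Since $U(\vartheta)$ and $U(\theta)$ are finite, the limiting output tends to $\rho_\theta$ in norm, and the limiting cost tends to $S(\vartheta)-S(\theta)$. Choosing $L$ large and then $\delta$ small gives accuracy $\epsilon$.

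*The kicks.* Since $n\ge2$, finitely many points can be moved smoothly from $c_i$ to $c_{\pi(i)}$ without collisions. After a sufficiently large dilation of these paths, the moving points remain at least $\delta$ apart in the maximum norm. Precede this motion by the gradual dilation of the initial points, and follow it by the corresponding contraction. We obtain piecewise smooth paths $c_i(u)$, $0\le u\le1$, from $c_i$ to $c_{\pi(i)}$, which always remain at least $\delta$ apart.

Let $\chi$ be a smooth function supported in the centered open cube of side $\delta$, and equal to one near the centered closed cube of side $\delta(1-\delta)$. For $w\in\mathbb R^n$, define the vector field $V_w$ by

$$(V_w)_k=\frac1{n-1}\sum_l\partial_l\big[\chi(x)\,(w_kx_l-w_lx_k)\big].$$

If $J$ is invertible, use instead the Hamiltonian field $V_w=J\nabla[\chi(x)\,x^{\mathsf T}J^{-1}w]$.

In both cases $V_w$ is divergence-free, is supported in the larger cube, and equals $w$ on the smaller cube. The terms of the field

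$$\sum_iV_{\dot c_i(u)}\big(x-c_i(u)\big)$$

have disjoint supports, so its flow carries each $\Omega_i$ rigidly along $c_i(u)$. The map at $u=1$ is the required kick $\phi_\pi$. ∎

## Appendix C: The optimal demon in Theorem 3

The linear functions

$$\hat p=\frac{N^{\mathsf T}Kx}{\sqrt\Gamma},\qquad \hat q=\frac{(JN)^{\mathsf T}x}{\sqrt\Gamma}$$

have Poisson bracket $\{\hat q,\hat p\}=N^{\mathsf T}KN/\Gamma=1$. Complete them to linear canonical coordinates.

For any vector $a$, we have $\{\hat q,a^{\mathsf T}x\}=a^{\mathsf T}N/\sqrt\Gamma$. Thus every coordinate other than $\hat p$ vanishes on $N$, while $\hat p(N)=\sqrt\Gamma$. The bath and the feedback (17) therefore act on $\hat p$ alone, and $h=\sqrt\Gamma\,\hat p$.

Take $\vartheta$, $\theta$ and $\eta=\eta(\vartheta)$ from Eq. (26). Keep $H_s=H$, apply the feedback (17), and add the Hamiltonian field $b=-J\nabla(H+\eta\,\hat q\hat p)$. The other coordinates are then frozen, and

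$$d\hat q=-\eta\,\hat q\,ds,\qquad d\hat p=-\frac{\Gamma(T+\kappa\vartheta^2)}{\vartheta}\,\hat p\,ds+\sqrt{2\Gamma(T+\kappa\vartheta^2)}\;dB', \tag{C1}$$

where $B'$ is a standard Brownian motion. The second equation preserves the centered Gaussian law of variance $\vartheta$.

By Williamson's theorem [19], there are linear canonical coordinates in which $H=\frac12\sum_{j=1}^d\omega_j(q_j^2+p_j^2)$, with $\omega_j>0$. Under $\rho_T$ these coordinates are independent, and both coordinates of mode $j$ have variance $T/\omega_j$. The demon treats the modes in turn, giving each a time $t/d$:

1. A linear symplectic kick moves mode $j$ to the $(\hat q,\hat p)$ plane and the other modes to the frozen planes. It also squeezes mode $j$ so that $\langle\hat p^2\rangle=\vartheta$.
2. The system follows Eq. (C1). The coordinates remain independent centered Gaussians, and $\sqrt{\langle\hat q^2\rangle\langle\hat p^2\rangle}$ falls from $T/\omega_j$ to $Te^{-\eta t/d}/\omega_j=\theta/\omega_j$.
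3. A linear symplectic kick equalizes the two variances and returns every mode to its place.

At time $t$ the state has law $\rho_\theta$, with energy $d\,\theta$. Between kicks $\langle h^2\rangle=\Gamma\vartheta$, so $\langle A\rangle=\vartheta\Gamma t$. Equation (10) now gives Eq. (27). ∎
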